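# SYMMETRY, REGRET, AND CONVERGENCE TO THE TRUTH: AN IMPOSSIBILITY THEOREM FOR LAWS THAT BOUND CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One might ask three things of a Bayesian prior: that it treat individuals symmetrically, that it predict in the long run as well as the coin-tossing hypothesis that is best in hindsight, and that it come to believe a true universal law. For "all ravens are black," these demands are compatible. I prove that for "no food chain has three links" they are not, even if convergence to the truth is required only almost everywhere, in Lin's topological sense. Every exchangeable prior that converges in this sense has worst-case log-loss regret of at least $cn$ on $n$ individuals, for a fixed $c>0$ and all large $n$. The linear order is optimal, and without exchangeability $O(\log n)$ is attainable. More generally, for each law that excludes finitely many connected, loopless patterns of a binary relation, I give a formula for the optimal regret per individual. If such a law bounds the length of chains, this quantity is positive exactly when a chain of two links is permitted. For a law about a ternary relation, there is a single fixed chance hypothesis to which every exchangeable, almost everywhere convergent prior must give zero weight.

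## §1. Introduction.

A justification of induction should say which ways of learning are good, and the standards it sets should be satisfiable together. This paper is about a case in which three familiar standards are not.

The first standard is *symmetry*: probabilities should not depend on the names of the individuals observed. This is de Finetti's exchangeability, and it is the basic axiom of Carnap's inductive logic [4, 16]. The second is *no regret*: one's predictions should, on average and in the long run, be as good as those of the best rival in a given class [5, 19]. The third is *convergence to the truth* about universal laws.

Lin [13] has given the third standard a form that needs no assumption of random sampling and no guarantee that counterexamples will ever be seen. He uses it to justify the inference from black ravens to "all ravens are black," and he proposes that Bayesians choose their priors so as to meet it. But laws also concern relations. Here is a toy example:

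> Among the species examined so far, there is no food chain with three links.
> Therefore, there is no such food chain at all.

I will show that no prior meets all three standards for this law, although any two can be met.

Section 2 explains where the question comes from, and Section 3 gives the answer informally. Sections 4–7 contain the definitions and theorems. The proofs are in the Appendix.

## §2. The problem of the flat prior.

Laplace's prior treats each observed fact as the toss of a coin whose bias is uniformly distributed. It is symmetric, and it is very good at learning frequencies. It also gives probability zero to "all ravens are black" in an infinite population.

There is a classical remedy, which goes back to Wrinch and Jeffreys [20] and was developed in inductive logic by Hintikka [10] and Zabell [21]. Keep the flat prior as one component, and add a second component on which the law is true. Black ravens are likelier under the new component, so they drive the probability of the law to one. The old component keeps the predictions good, and symmetry is preserved.

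Lin ([13, Section 2]) observes that objective Bayesians have not shown how a prior that supports full enumerative induction could count as sufficiently flat. The classical remedy suggests a modest reply on their behalf. A prior need not *be* flat, they might say, as long as it is symmetric and retains the predictive virtues of the flat prior. Any law can then be accommodated by adding a suitable component.

The question is whether this reply works beyond the ravens. It has a good deal of room to work in. The new component may be any exchangeable distribution whatever. It may be tailored to the one law at issue, and it need not be computable. The old component may be given as little weight as one likes.

## §3. An answer.

**3.1. Where the remedy fails.** The reply fails for the food chain law. Suppose that a symmetric prior has no regret against coin tossing. Then, on a topologically typical data stream that obeys the law, the prior is infinitely often all but certain that the law is false. Indeed, at those stages $n$ it is all but certain that a counterexample will be *observed* by stage $Mn$, where $M$ is a constant. The same happens with probability one under a fixed, non-exchangeable chance process that obeys the law (Theorem 6.1).

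So the difficulty does not come from unobservable counterexamples or from the infinitely distant future. It comes from the finite samples that a law-abiding population can produce. A sparse random food web often has no long chain. Yet it looks different from a random sample of *any* large population that has no long chain, and the difference is exponentially significant.

**3.2. The price of a law.** A symmetric Bayesian can still learn the law if she accepts worse predictions. For laws that exclude finitely many connected, loopless patterns, Theorem 5.4 identifies the least regret per individual that she must accept. This *price* is the same whether she aims only at almost everywhere convergence or also at Lin's further ideals of maximal domain and stability. Among such laws that bound the length of chains, the price is zero if chains of two links are excluded and positive otherwise (Corollary 6.2).

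**3.3. An argument.** The consequence for Lin's proposal can be set out as follows.

1. (Evaluative Premise) The best priors for a problem converge to the truth almost everywhere, if any prior does. This is a consequence of Lin's learning-theoretic Bayesianism.
2. (Mathematical Premise) For the food chain law, some priors do, and some of these have no regret (Proposition 5.2).
3. (Mathematical Premise) For that law, every symmetric prior that converges almost everywhere has regret that grows at least linearly (Theorem 6.1).
4. (Conclusion) Each best prior for that law gives up either symmetry or predictive parity with Laplace's prior.

**3.4. Earlier work.** Juhl [11] showed that, for a broad class of solvable inductive problems, some prior solves the problem. Ryabko [18] showed that Bayesian mixtures attain the best asymptotic predictive loss. These results treat the two ideals separately. Putnam's objection to Carnap [17] turns on computability, which plays no role here. Belot [2] drew attention to topologically typical failures of Bayesian convergence, but for the laws studied here such failures can be avoided, even by symmetric priors. Freedman and Diaconis [7] showed that mixing a consistent prior on a countable alphabet with another prior can destroy consistency. The present result says that a certain component spoils *every* symmetric mixture.

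On the combinatorial side, exchangeable graphs are known to be dense or empty in the limit [15]. That fact does not explain the present result, since it applies equally to the law against two links, whose price is zero. Austin and Tao [1] study when a structure that almost satisfies a hereditary property can be repaired by changing a small fraction of its entries. Here the probabilities of entire samples have to be preserved. Closest in spirit to my main lemma is the separation between one-sided and two-sided property testing of Gishboliner and Shapira [8]: a sample can be evidence against a property without containing a counterexample.

## §4. Laws, priors, and regret.

Fix a finite relational language without equality, and write $[n]=\{1,\dots,n\}$. Logarithms are natural.

DEFINITION 4.1. An **$n$-sample** is a structure with domain $[n]$. A **data stream** is a structure $\omega$ on the positive integers. The evidence at stage $n$ is its restriction to $[n]$. A **law** is a universal sentence that is satisfiable and not valid. It is **instance-refutable** if it is false in some one-element structure.

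I identify a sample with the event that the stream extends it. Since there is no equality, repeating individuals preserves laws. So each sample that satisfies a law extends to a stream that does.

DEFINITION 4.2. The **problem** posed by a law $\varphi$ has two hypotheses, `Yes` and `No`. Its **states** are the pairs $(\texttt{Yes},\omega)$ with $\omega\models\varphi$ and the pairs $(\texttt{No},\omega)$ with $\omega$ arbitrary. A **prior** is a probability measure $\mathbb P$ on states that gives every sample positive probability. A measure on streams or states is **symmetric** if it is invariant under permutations of finitely many individuals.

The states $(\texttt{No},\omega)$ with $\omega\models\varphi$ are Lin's Cartesian scenarios. The sets $|\texttt{Yes}|$ and $|\texttt{No}|$ of states carry the topology generated by the samples, and both are compact and metrizable. The following modes are from [13].

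DEFINITION 4.3. A prior **converges to the truth** in a state if the posterior of the hypothesis true there tends to one. It does so

- **almost everywhere** if the exceptions are nowhere dense in each of $|\texttt{Yes}|$ and $|\texttt{No}|$;
- on a **maximal domain** if no prior converges on a strictly larger set of states;
- with **stability** if, in every state, once the posterior of the truth exceeds $1/2$ it increases monotonically to one.

Call the conjunction of the three the **top mode**.

DEFINITION 4.4. A **coin-tossing hypothesis** assigns a bias to each relation symbol and makes the atomic facts independent, each true with the bias of its symbol. Let $B(G)$ be the largest probability that such a hypothesis gives to the sample $G$. The **regret** of $\mathbb P$ at stage $n$ is

$$\rho_{\mathbb P}(n)=\max_{G}\ \log\frac{B(G)}{\mathbb P(G)},$$

where $G$ ranges over the $n$-samples. $\mathbb P$ has **no regret** if $\rho_{\mathbb P}(n)/n\to0$.

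This is the usual worst-case regret for cumulative logarithmic loss [5]. **Laplace's measure** $\mathbb L$ draws the biases independently and uniformly. A symbol with $N$ atomic facts in $G$, of which $k$ are true, contributes the factor $1/\big((N+1)\binom Nk\big)$ to $\mathbb L(G)$ and at most $1/\binom Nk$ to $B(G)$. Hence

$$\mathbb L(G)\le B(G)\le (n+1)^{O(1)}\,\mathbb L(G). \tag{1}$$

So any prior that contains $\mathbb L$ with positive weight has regret $O(\log n)$. Reading the true hypothesis off the stream turns $\mathbb L$ itself into a symmetric prior with no regret.

When the language has a symbol $R$ of arity at least two, write $x\to y$ for $R(x,y,\dots,y)$ and call this fact an **arrow**. An **$h$-chain** is a sequence $x_0\to x_1\to\dots\to x_h$ of individuals, not necessarily distinct.

DEFINITION 4.5. A **pattern** is a finite, loopless, weakly connected digraph with at least one arrow. An **exclusion law** says, of a nonempty finite set of patterns, that none of them has a homomorphism into $\to$. Its **depth** is the supremum of those $d$ for which the directed path with $d$ arrows satisfies it.

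Every exclusion law is instance-refutable, since every pattern maps to a loop. One of finite depth $d$ implies that there is no $(d+1)$-chain.

EXAMPLE 4.6. The **food chain law** is

$$\forall x\,\forall y\,\forall z\,\forall w\ \neg(x\to y\ \wedge\ y\to z\ \wedge\ z\to w).$$

It is an exclusion law of depth two.

## §5. The price of a law.

All the positive results come from one lemma. It reduces the design of a prior to the design of its law-abiding component.

LEMMA 5.1. *Let $\varphi$ be instance-refutable. Let $Y$ be a finite measure on streams that satisfy $\varphi$. Suppose that, for some $\gamma>0$, $a\in(0,1]$, and integer $b\ge0$,*

$$Y(G)\ge\gamma\,a^n n^{-b}\,\mathbb L(G)\quad\text{for all $n$ and all $n$-samples } G\models\varphi .$$

*Then some prior achieves the top mode with regret at most $n\log(1/a)+O(\log n)$. It is symmetric if $Y$ is.*

PROPOSITION 5.2. *For every instance-refutable law, some prior achieves the top mode with regret $O(\log n)$. The prior can be taken symmetric if the law has only one variable, or is an exclusion law of depth at most one.*

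The one-variable case covers the ravens. For other laws we must ask how well law-abiding populations can imitate coin tossing.

DEFINITION 5.3. For a finite structure $A$, let $S_A$ be the distribution of the stream obtained by drawing from $A$ uniformly with replacement. Given a law $\varphi$ and a nonempty set $\mathcal G$ of $n$-samples that satisfy it, put

$$S(\mathcal G)=\sup_{A\models\varphi}S_A(\mathcal G),\qquad \Gamma_n=\max_{\mathcal G}\frac{\mathbb L(\mathcal G)}{S(\mathcal G)} .$$

The **price** of $\varphi$ is $\pi(\varphi)=\limsup_n\frac1n\log\max(1,\Gamma_n)$.

Taking $A$ to be a member of $\mathcal G$ gives $S(\mathcal G)\ge n!/n^n\ge e^{-n}$. So the price lies between zero and one.

THEOREM 5.4 (Price Theorem).

1. *For every instance-refutable law $\varphi$, some symmetric prior achieves the top mode with $\limsup_n\rho_{\mathbb P}(n)/n\le\pi(\varphi)$.*
2. *If $\varphi$ is an exclusion law, every symmetric prior that converges to the truth almost everywhere has $\limsup_n\rho_{\mathbb P}(n)/n\ge\pi(\varphi)$.*

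For exclusion laws, then, the three standards are compatible exactly when the price is zero. The proofs are in Appendix A.2.

## §6. "Symmetric" + "almost everywhere" ⇒ "linear regret".

Write $\varphi^N$ for the event that the first $N$ individuals satisfy $\varphi$. It is implied by `Yes`. Here is the main result.

THEOREM 6.1 (Food Chain Theorem). *Let $\varphi$ be an exclusion law whose depth is finite and at least two. There are $c>0$, an integer $M$, and a probability measure $\nu$ on streams that satisfy $\varphi$, such that every symmetric prior $\mathbb P$ has the following properties.*

1. *For each sample $G_0\models\varphi$ and all large $n$, some $n$-sample $G\models\varphi$ extends $G_0$ and satisfies*
$$\mathbb P(\varphi^{Mn}\mid G)\ \le\ e^{-cn}\,\frac{B(G)}{\mathbb P(G)} . \tag{2}$$
2. *The streams with infinitely many initial segments $G$ that satisfy (2) form a comeagre subset of $|\texttt{Yes}|$, and this set has $\nu$-probability one.*
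3. *If $\mathbb P$ converges to the truth almost everywhere, or merely on a nonmeagre subset of $|\texttt{Yes}|$, then $\rho_{\mathbb P}(n)\ge cn/2$ for all large $n$.*

Clause 2 concerns individual streams, so the conflict does not depend on defining regret as a worst case. On a typical law-abiding stream, a symmetric prior either falls linearly behind the best coin infinitely often, or infinitely often gives the law exponentially small probability.

COROLLARY 6.2. *For an exclusion law of finite depth $d$, some symmetric prior with no regret converges to the truth almost everywhere if and only if $d\le1$. If $d\le1$, a symmetric prior achieves the top mode with regret $O(\log n)$. If $d\ge2$, the optimal regret per individual is $\pi(\varphi)\in(0,1]$.*

This rules out the classical remedy for the food chain law. It also rules out variants in which $\mathbb L$ is replaced by another measure with no regret. Examples are the measures obtained from other Beta distributions on the biases, and the infinite relational model [12] with fixed hyperparameters, which puts all $n$ individuals in one class with inverse-polynomial probability.

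The constant $c$ that the proof supplies is extremely small. The theorem concerns limiting ideals, and I make no claim about practical sample sizes. The idea is explained in Appendix A.1, and the proof occupies Appendices A.3 and A.4.

## §7. A chance hypothesis that must be ruled out.

In the definition of regret, the rival coin is chosen in hindsight and may change with $n$. With a ternary relation, one fixed rival is enough.

Let the language consist of a ternary symbol $T$, and read $T(x,y,z)$ as "$x$ eats $y$ in habitat $z$." The **habitat law** says that for no $z$ does $T(\cdot,\cdot,z)$ have a 3-chain. It is instance-refutable, so some symmetric prior achieves the top mode for it.

Given $\lambda,\theta\in(0,1)$, define a measure $\mathbb Q^*$ on streams as follows. Each individual $z$ independently receives a bias $p_z$. This bias is $0$ with probability $1-\theta$, and $\lambda/j$ with probability $\theta/(j(j+1))$ for $j\ge1$. Given the biases, the facts $T(x,y,z)$ hold independently with probability $p_z$.

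The measure $\mathbb Q^*$ is symmetric, and it makes samples on disjoint sets of individuals independent. It is a relational analogue of a single IID distribution, with no unknown parameter.

THEOREM 7.1. *There are rational $\lambda,\theta\in(0,1)$ with the following property. Let $\mathbb P$ be a symmetric prior for the habitat law such that, for some $\varepsilon>0$, $\mathbb P(G)\ge\varepsilon\,\mathbb Q^*(G)$ for all samples $G$. Then, on a comeagre subset of $|\texttt{Yes}|$, the posterior of* `Yes` *has limit inferior zero.*

So a symmetric Bayesian who learns this law almost everywhere must give $\mathbb Q^*$ zero weight before seeing any data. The proof is in Appendix A.5.

## §8. Conclusion.

For the ravens, Lin's top mode can be combined with symmetry and with Laplace's predictive performance, up to a logarithmic loss. For a law that limits food chains to two links, or to any larger finite number, the combination is impossible. A symmetric prior must then pay a fixed amount per individual in the worst case, even for almost everywhere convergence.

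Theorem 5.4 also covers exclusion laws of infinite depth, such as the law against directed triangles. I have not determined which of those have positive price.

## §A. Appendix.

### A.1. The idea of the proof of Theorem 6.1.

Toss coins with bias $\lambda/n$ for the arrows on $n$ individuals, where $\lambda$ is a small constant. There will be about $n\lambda$ arrows. There will also be about $n\lambda^2$ *forks*, which are pairs of arrows with a common head or a common tail. Connected configurations of three arrows number only $O(n\lambda^3)$. So the coins avoid them, and obey the food chain law, with probability $e^{-O(n\lambda^3)}$.

Now take a population with no long chain. It is arranged in finitely many levels, and arrows go upward. So some individuals must send more arrows than they receive, and others the reverse. This imbalance forces a surplus of forks, by a constant factor, relative to the number of arrows. A sample hides the surplus with probability only $e^{-\Omega(n\lambda^2)}$.

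For small $\lambda$ we have $\lambda^2\gg\lambda^3$. It is therefore exponentially easier for coins to look lawful than for a lawful population to look like coins. The main technical task is to make this uniform over all populations, including those with very uneven degrees.

Two elementary lemmas will be used repeatedly.

LEMMA A.1. *Suppose that every sample satisfying $\varphi$ has arbitrarily large extensions that satisfy $\varphi$ and have a certain property. Then the streams with infinitely many initial segments having that property are comeagre in $|\texttt{Yes}|$.*

*Proof.* For each $j$, the streams with such a segment of size at least $j$ form a dense open set. □

By the Baire category theorem, a prior that fails to converge on such a set does not converge almost everywhere.

LEMMA A.2. *Let $D$ be a random structure on $[N]$ whose distribution is invariant under permutations, and let $N\ge2n$. For each nonempty set $\mathcal G$ of $n$-samples that satisfy $\varphi$,*

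$$\Pr\big(D\models\varphi\text{ and }D|_{[n]}\in\mathcal G\big)\le e^{n^2/N}S(\mathcal G).$$

*Proof.* This is the usual comparison of sampling with and without replacement [6]. By invariance, $D|_{[n]}$ may be replaced by a sample drawn from $D$ without replacement. That is a sample drawn with replacement, conditioned on the draws being distinct. The conditioning event has probability $\prod_{i<n}(1-i/N)\ge e^{-n^2/N}$. □

### A.2. Proofs for Section 5.

*Proof of Lemma 5.1.* To *spoil* an individual is to reset the atomic facts that involve it alone, so that it becomes a fixed one-element counterexample to $\varphi$. For a measure $X$ on streams, let $X_s$ result from spoiling each individual independently with probability $1-s$. For every $n$-sample $G$ we have $X_s(G)\ge s^nX(G)$, with equality if $G\models\varphi$.

Put $\delta=\gamma/(b+1)!$. Attach the measure $Y$ to `Yes` and the measure

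$$\int_0^1Y_s\,ds+\delta\int_0^1(1-s)^{b+1}\,\mathbb L_{as}\,ds$$

to `No`. Normalize the total to obtain $\mathbb P$, which is symmetric if $Y$ is. Let

$$I_n=\int_0^1s^n(1-s)^{b+1}ds=\frac{(b+1)!}{(n+1)\cdots(n+b+2)} .$$

For every $n$-sample $G$, $\mathbb P(G)$ is at least a constant times $a^nI_n\mathbb L(G)$. This gives positivity and, by (1), the regret bound.

If $G\models\varphi$, the odds against the law are $\frac1{n+1}+\delta a^nI_n\mathbb L(G)/Y(G)$. The second term is at most $1/((n+1)(n+2))$. Hence

$$\frac{\mathbb P(\texttt{Yes}\wedge G)}{n+1}\ \le\ \mathbb P(\texttt{No}\wedge G)\ <\ \frac{\mathbb P(\texttt{Yes}\wedge G)}{n}. \tag{3}$$

Any prior that satisfies (3) achieves the top mode. While the law is unrefuted, its posterior exceeds $1/2$ and increases toward one. After a refutation, the posterior of `No` is one. So the prior is stable and converges in all states except the Cartesian scenarios. These form a nowhere dense subset of $|\texttt{No}|$, because every sample can be extended by a counterexample. The domain is maximal because no prior converges in both $(\texttt{Yes},\omega)$ and $(\texttt{No},\omega)$. □

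*Proof of Proposition 5.2.* In each case we apply Lemma 5.1 with $a=1$.

For the first claim, choose for each $n$-sample $G\models\varphi$ a stream that extends $G$ and satisfies $\varphi$. Give it mass $\mathbb L(G)/(n(n+1))$, and let $Y$ be the sum of these point masses.

For a one-variable law, draw a stream from $\mathbb L$ and reset each one-element counterexample to a fixed one-element model of the law. The resulting $Y$ is symmetric, and $Y(G)\ge\mathbb L(G)$ for $G\models\varphi$. An exclusion law of depth zero says that there are no arrows, and erasing all arrows has the same effect.

An exclusion law of depth one says exactly that there is no 2-chain, because any digraph without a 2-chain maps homomorphically to a single arrow. Define $Y$ as follows. Label each individual a source or a sink by a fair coin. Draw $q$ uniformly from $[0,1]$, and include each arrow from a source to a sink with probability $q$. Independently, draw all other atomic facts from their distribution under $\mathbb L$.

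Suppose that $G\models\varphi$ has $k$ arrows. These fix the labels of at most $2k$ individuals. Any labeling that agrees with them has $K\le n^2/4$ source–sink pairs, and $\binom Kk\le4^{-k}\binom{n^2}k$. So $Y$ produces exactly the arrows of $G$ with probability at least

$$2^{-2k}\cdot\frac{4^k}{(n^2+1)\binom{n^2}{k}} .$$

No coin produces them with probability above $1/\binom{n^2}k$. Hence $Y(G)\ge\mathbb L(G)/(n^2+1)$. □

*Proof of Theorem 5.4, clause 1.* Fix $n$ and put $U=1/\min_G\mathbb L(G)$, the minimum being over $n$-samples. Then $\log U$ is bounded by a polynomial in $n$. Let $u$ be any probability vector on the $n$-samples that satisfy $\varphi$. Put

$$v(G)=\frac{u(G)}{\mathbb L(G)},\qquad V=\sup_{A\models\varphi}\sum_Gv(G)S_A(G),\qquad\mathcal G_t=\{G:v(G)\ge t\}.$$

Whenever $\mathcal G_t$ is nonempty, $V\ge tS(\mathcal G_t)\ge t\,\mathbb L(\mathcal G_t)/\Gamma_n$. Therefore

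$$1=\int_0^U\mathbb L(\mathcal G_t)\,dt\le\tfrac12+V\,\Gamma_n\log(2U).$$

So $V\ge1/(2\Gamma_n\log(2U))$ for every $u$. By the minimax theorem, some finite mixture $Y_n$ of measures $S_A$ with $A\models\varphi$ satisfies

$$Y_n(G)\ge\frac{\mathbb L(G)}{4\,\Gamma_n\log(2U)}\quad\text{for all $n$-samples }G\models\varphi .$$

The measure $Y=\sum_nY_n/(n(n+1))$ is symmetric. It meets the hypothesis of Lemma 5.1 for each positive $a<e^{-\pi(\varphi)}$, with $b=0$ and a suitable $\gamma$. Take $a_j\uparrow e^{-\pi(\varphi)}$, and mix the resulting priors with weights $2^{-j}$. The mixture still satisfies (3), and it has the required regret. □

*Proof of Theorem 5.4, clause 2.* Write $\pi=\pi(\varphi)$. Suppose that $\mathbb P$ is symmetric and that $\rho_{\mathbb P}(n)\le(\pi-3\varepsilon)n$ for all large $n$, where $0<3\varepsilon\le\pi$. For infinitely many $n$ there is a set $\mathcal G$ of $n$-samples satisfying $\varphi$ with

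$$\mathbb L(\mathcal G)\ge e^{(\pi-\varepsilon)n}S(\mathcal G)\ge e^{-n}.$$

Some coin-tossing hypothesis gives $\mathcal G$ probability at least $\mathbb L(\mathcal G)$. Let $r$ be the largest arity, put $\tau=n^{-r-1}$, and replace each bias $p$ by $(1-2\tau)p+\tau$. The probability of each literal is multiplied by at least $1-2\tau$. So, for large $n$, the new hypothesis $\mathbb Q$ has $\mathbb Q(\mathcal G)\ge\mathbb L(\mathcal G)/2$, and all its biases lie in $[\tau,1-\tau]$.

The bias $p$ of the arrows under $\mathbb Q$ tends to zero as $n$ grows. To see this, take an excluded pattern with $k$ arrows. A greedy choice gives $\Omega(n^2)$ copies of it on $[n]$, any two sharing at most one vertex. Hence $e^{-n}/2\le\mathbb Q(\mathcal G)\le(1-p^k)^{\Omega(n^2)}$.

Fix an $m$-sample $G_0\models\varphi$. Let $\mathcal G'$ consist of the $(m+n)$-samples that begin with $G_0$, end with a member of $\mathcal G$, and have no arrows between the two parts. They satisfy $\varphi$ because patterns are connected. Also

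$$\mathbb Q(\mathcal G')=\mathbb Q(G_0)(1-p)^{2mn}\,\mathbb Q(\mathcal G)\ge e^{-o(n)}\,\mathbb L(\mathcal G).$$

Apply Lemma A.2 to the individuals after the first $m$, and let $N\to\infty$. This gives $\mathbb P(\texttt{Yes}\wedge\mathcal G')\le S(\mathcal G)$. So, for infinitely many $n$, some $G\in\mathcal G'$ has

$$\mathbb P(\texttt{Yes}\wedge G)\le e^{-(\pi-2\varepsilon)n}\,\mathbb Q(G)\le e^{-(\pi-2\varepsilon)n}B(G).$$

The regret bound now gives $\mathbb P(\texttt{Yes}\mid G)\le e^{-\varepsilon n+O(1)}$. By Lemma A.1, $\mathbb P$ does not converge almost everywhere. □

### A.3. The separation lemma.

A **small forest** is a digraph in which every component is an oriented tree with at most two arrows.

LEMMA A.3 (Separation Lemma). *For each $h\ge3$ there are a rational $\lambda\in(0,1)$, a number $\kappa>0$, and an integer $M$ such that the following holds for all large $n$. Let $\beta_n$ be the distribution of the digraph on $[n]$ whose $n^2$ possible arrows are present independently with probability $\lambda/n$. There is a nonempty set $\mathcal D_n$ of small forests on $[n]$ such that every permutation-invariant random digraph $D$ on $[N]$, with $N\ge Mn$, satisfies*

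$$\Pr\big(D\text{ has no $h$-chain and }D|_{[n]}\in\mathcal D_n\big)\le e^{-\kappa n}\beta_n(\mathcal D_n).$$

The proof uses two published inequalities.

*Harris's inequality* [9]. For independent binary variables, the probability of an intersection of decreasing events is at least the product of their probabilities.

*The McDiarmid–Reed inequality* ([14]; see also [3]). Let $Z=g(X_1,\dots,X_k)\ge0$, where the $X_i$ are independent. Let $g_i$ be the infimum of $g$ over its $i$-th argument. Suppose that $g-g_i\le1$ for each $i$ and that $\sum_i(g-g_i)\le ag$. Then, for $t>0$,

$$\Pr(Z\ge\mathbb EZ+t)\le e^{-t^2/(2a\mathbb EZ+2at)},\qquad\Pr(Z\le\mathbb EZ-t)\le e^{-t^2/(2a\mathbb EZ+2t/3)} .$$

I need the following consequence for $a=3$, $b>0$, and $t>0$. It is obtained by using $|\mathbb EZ-b|$ as the deviation.

$$\begin{aligned}\mathbb EZ\le b-t\ &\Rightarrow\ \Pr(Z\ge b)\le e^{-t^2/(6(b+2t))},\\ \mathbb EZ\ge b+t\ &\Rightarrow\ \Pr(Z\le b)\le e^{-t^2/(6(b+2t))}.\end{aligned} \tag{4}$$

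*Proof of Lemma A.3.* Put

$$\eta=\frac1{20h^2},\qquad\lambda=\frac{\eta^3}{100},\qquad\sigma=\frac{\eta^2}{96},\qquad x=n\lambda^2 .$$

Note that $\eta\le1/180$. Throughout, how large $n$ must be depends only on $h$.

*Step 1: The test.* An *in-fork* consists of arrows $j\to i$ and $k\to i$ on three distinct vertices. An *out-fork* is its reverse. For a digraph $H$ on $[n]$, let $\alpha(H)$ be the largest number of vertex-disjoint non-loop arrows. Let $f(H)$ be the average of two numbers: the largest number of vertex-disjoint in-forks, and the largest number of vertex-disjoint out-forks. Copies need not be induced. Define

$$\mathcal E_n=\{H:\ \alpha(H)\ge(1-\eta)n\lambda\ \text{ and }\ f(H)\le(1+\eta)x/2\}.$$

We consider two kinds of random $H$. Under $\beta_n$, the independent variables are the arrows. Under $S_A$, they are the $n$ draws from $A$.

In both cases $\alpha$ and $f$ meet the McDiarmid–Reed conditions with $a=3$. Indeed, fix an optimal packing of one of the three kinds. Changing one variable destroys at most one of its members. It destroys none unless the variable belongs to a member, and each member has at most three variables. These bounds are preserved by averaging.

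We apply (4) to $\alpha$ with $b=(1-\eta)n\lambda$ and $t=\eta n\lambda/2$. We apply it to $f$ with $b=(1+\eta)x/2$ and $t=\eta x/4$. In each case the bound in (4) is at most $e^{-\sigma x}$.

*Step 2: Coins pass the test.* Under $\beta_n$, the expected number of in-forks is $n\binom{n-1}2(\lambda/n)^2\le x/2$, and likewise for out-forks. So $\mathbb Ef\le x/2$.

The expected number of non-loop arrows is $(n-1)\lambda$. The expected number of pairs of them that share a vertex is at most $2x$. Deleting one arrow from each such pair gives

$$\mathbb E\alpha\ge(n-1)\lambda-2x\ge(1-\eta/2)n\lambda .$$

By (4), the complement of $\mathcal E_n$ has probability at most $2e^{-\sigma x}$.

A digraph is a small forest if it has no loop, no 2-cycle, and no connected set of three non-loop arrows. There are at most $\binom n4\binom{12}3\le10n^4$ possible sets of the last kind. Put $p=\lambda/n$. By Harris's inequality, the probability of a small forest is at least

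$$(1-p)^n(1-p^2)^{n^2}(1-p^3)^{10n^4}\ge e^{-4-20\lambda x}\ge e^{-4-\sigma x/5}.$$

Let $\mathcal D_n$ be the set of small forests in $\mathcal E_n$. For large $n$,

$$\beta_n(\mathcal D_n)\ge e^{-4-\sigma x/5}-2e^{-\sigma x}\ge e^{-\sigma x/4}. \tag{5}$$

*Step 3: Lawful populations fail the test.* Let $A$ be any finite digraph with no $h$-chain, and let $\mu$ be the uniform measure on its vertices. Draw $u_1,\dots,u_n$ independently from $\mu$, and let $H$ have the arrow $i\to j$ exactly when $u_i\to u_j$. I claim that

$$\mathbb E\alpha\le(1-2\eta)n\lambda\qquad\text{or}\qquad\mathbb Ef\ge(1+2\eta)x/2. \tag{6}$$

By (4), either alternative implies

$$S_A(\mathcal E_n)\le e^{-\sigma x}. \tag{7}$$

To prove (6), we first cap the degrees. Consider weights $w(u,v)\in[0,1]$ that vanish unless $u\to v$ in $A$, and write

$$d^+(v)=\int w(v,u)\,d\mu(u),\qquad d^-(v)=\int w(u,v)\,d\mu(u).$$

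Among the weights with $d^+(v)+d^-(v)\le\eta/n$ for every $v$, choose one that maximizes $\sum_{u,v}w(u,v)$. Let $K$ be the set of vertices at which equality holds. By maximality, every arrow with neither end in $K$ has weight one. Put

$$q=\int d^+d\mu=\int d^-d\mu,\qquad J=\int\big((d^+)^2+(d^-)^2\big)\,d\mu .$$

We need three estimates.

(a) In a family of vertex-disjoint arrows of $H$, those with an end drawn from $K$ are no more numerous than the draws from $K$. All the others have weight one. So

$$\mathbb E\alpha\le n^2q+n\mu(K). \tag{8}$$

(b) Thin $H$ by keeping each arrow $i\to j$ independently with probability $w(u_i,u_j)$. The expected number of in-forks that remain is $n\binom{n-1}2\int(d^-)^2d\mu$.

Condition on the three draws of such a fork and on the survival of its arrows. By the degree cap, the probability that a kept arrow joins one of its vertices to a fourth vertex is at most $3n\cdot\eta/n=3\eta$. Otherwise the fork spans a component of the thinned digraph. A three-vertex component contains at most one in-fork, since $A$ has no loops or 2-cycles. So the in-forks that span components are vertex-disjoint. The same reasoning applies to out-forks. Hence, for large $n$,

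$$\mathbb Ef\ge\tfrac12(1-3\eta)\,n\binom{n-1}2J\ge(1-4\eta)\frac{n^3J}4. \tag{9}$$

(c) As in the Gallai–Roy theorem, let $\ell(v)$ be the length of the longest chain that ends at $v$. Then $0\le\ell\le h-1$, and $u\to v$ implies $\ell(v)\ge\ell(u)+1$. Since $\int(d^--d^+)\,d\mu=0$,

$$\int\Big(\ell-\frac{h-1}2\Big)(d^--d^+)\,d\mu=\iint w(u,v)\big(\ell(v)-\ell(u)\big)\,d\mu(u)\,d\mu(v)\ge q .$$

By Cauchy–Schwarz, $\int(d^--d^+)^2d\mu\ge4q^2/h^2$. Also $\int(d^-+d^+)^2d\mu\ge4q^2$. The average of these two integrals is $J$, so

$$J\ge2q^2(1+h^{-2})=2q^2(1+20\eta). \tag{10}$$

Now suppose that both alternatives in (6) fail. By (9),

$$n^3J<2x\,\frac{1+2\eta}{1-4\eta}\le3x. \tag{11}$$

On $K$ we have $(d^+)^2+(d^-)^2\ge\eta^2/(2n^2)$. Therefore

$$n\mu(K)\le\frac{2n^3J}{\eta^2}\le\frac{6x}{\eta^2}\le\eta n\lambda .$$

By (8), $q\ge(1-3\eta)\lambda/n$. By (10), $n^3J\ge2x(1-3\eta)^2(1+20\eta)$. Comparing this with (11) gives

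$$1+2\eta>(1-4\eta)(1-3\eta)^2(1+20\eta)\ge(1-10\eta)(1+20\eta)=1+10\eta-200\eta^2 .$$

This is false for $\eta\le1/180$. So (6) and (7) hold.

*Step 4: Comparison.* Take an integer $M\ge4/(\sigma\lambda^2)$. Apply Lemma A.2 to the law that there is no $h$-chain, with $\mathcal G=\mathcal D_n$. By (7) and (5), the probability in the statement is at most

$$e^{n/M}e^{-\sigma x}\le e^{-3\sigma x/4}\le e^{-\sigma x/2}\beta_n(\mathcal D_n).$$

So $\kappa=\sigma\lambda^2/2$ works. □

### A.4. Proofs for Section 6.

*Proof of Theorem 6.1.* Let $d$ be the depth of $\varphi$. Apply Lemma A.3 with $h=d+1$, and put $c=\kappa/3$.

Fix an $m$-sample $G_0\models\varphi$ and a large $n$, and put $n'=n-m$. Let $\mathcal G$ consist of the $n$-samples such that:

- the first $m$ individuals form $G_0$;
- the arrows among the last $n'$ individuals form a member of $\mathcal D_{n'}$;
- there are no arrows between the two parts.

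Every small forest maps homomorphically to the directed path with two arrows. That path satisfies $\varphi$, since $d\ge2$. So no excluded pattern maps into a small forest. Patterns are connected, and hence every member of $\mathcal G$ satisfies $\varphi$.

Let $\mathbb Q$ be the coin-tossing hypothesis with bias $\lambda/n'$ for $R$ and bias $1/2$ for the other symbols. Then

$$\mathbb Q(\mathcal G)=\mathbb Q(G_0)\,(1-\lambda/n')^{2mn'}\beta_{n'}(\mathcal D_{n'})\ge n^{-O(1)}\beta_{n'}(\mathcal D_{n'}),$$

where the implied constant may depend on $G_0$.

Under a symmetric $\mathbb P$, the digraph on the individuals $m+1,\dots,Mn$ is permutation-invariant and has at least $Mn'$ vertices. On the event $\varphi^{Mn}$ it has no $h$-chain. Lemma A.3 gives

$$\mathbb P(\mathcal G\wedge\varphi^{Mn})\le e^{-\kappa n'}\beta_{n'}(\mathcal D_{n'})\le e^{-2cn}\,\mathbb Q(\mathcal G) \tag{12}$$

for all $n\ge n_0(G_0)$. The threshold $n_0(G_0)$, the set $\mathcal G$, and the measure $\mathbb Q$ do not depend on $\mathbb P$.

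Draw $G$ from $\mathbb Q(\,\cdot\mid\mathcal G)$. By (12), the ratio $\mathbb P(G\wedge\varphi^{Mn})/\mathbb Q(G)$ has expectation at most $e^{-2cn}$. By Markov's inequality, with probability at least $1-e^{-cn}$,

$$\mathbb P(G\wedge\varphi^{Mn})\le e^{-cn}\,\mathbb Q(G)\le e^{-cn}B(G).$$

This is (2), so clause 1 holds. The comeagreness in clause 2 follows from Lemma A.1.

To construct $\nu$, put $n_1=1$ and start with any 1-sample that satisfies $\varphi$. Choose $n_{j+1}>n_j$ so that it exceeds $n_0(G_0)$ for every $n_j$-sample $G_0\models\varphi$. Extend the current sample to size $n_{j+1}$ by the random draw just described. Let $\nu$ be the distribution of the resulting stream. For each symmetric $\mathbb P$, (2) fails at stage $n_{j+1}$ with probability at most $e^{-cn_{j+1}}$. The Borel–Cantelli lemma completes clause 2.

For clause 3, suppose that $\rho_{\mathbb P}(n)<cn/2$ for infinitely many $n$. Apply clause 1 at those $n$. Every sample that satisfies $\varphi$ then has arbitrarily large extensions $G\models\varphi$ with

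$$\mathbb P(\texttt{Yes}\mid G)\le\mathbb P(\varphi^{Mn}\mid G)\le e^{-cn/2}.$$

By Lemma A.1, $\mathbb P$ converges to the truth on only a meagre subset of $|\texttt{Yes}|$. □

*Proof of Corollary 6.2.* The case $d\le1$ is Proposition 5.2. Let $d\ge2$. By Theorem 5.4, the least value of $\limsup_n\rho_{\mathbb P}(n)/n$ among symmetric, almost everywhere convergent priors is $\pi(\varphi)\le1$, and it is attained. By Theorem 6.1, it is at least $c/2$. □

### A.5. Proof for Section 7.

*Proof of Theorem 7.1.* Apply Lemma A.3 with $h=3$. Choose a rational $\theta\in(0,1)$ with $1-\theta\ge e^{-\kappa/2}$.

Fix an $m$-sample $G_0$ that satisfies the habitat law, and put $z=m+1$. Let $\mathcal G$ consist of the $(m+1+n)$-samples that extend $G_0$ as follows. The only new true facts have the form $T(x,y,z)$, with $x,y$ among the last $n$ individuals, and these facts form a digraph in $\mathcal D_n$. All members of $\mathcal G$ satisfy the habitat law.

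Under $\mathbb Q^*$, consider the event that the first $m$ individuals have bias $\lambda/n^2$, that $z$ has bias $\lambda/n$, and that the last $n$ individuals have bias zero. Its probability is at least $n^{-O(1)}(1-\theta)^n$. Given this event:

- the sample $G_0$ has probability at least $n^{-O(1)}$;
- the remaining facts with third argument in $[m]$, of which there are $O(n^2)$, are all false with probability bounded away from zero;
- the facts $T(x,y,z)$ with $x$ or $y$ in $[m+1]$, of which there are $O(n)$, are all false with probability bounded away from zero;
- the digraph $T(\cdot,\cdot,z)$ on the last $n$ individuals has distribution $\beta_n$.

These four groups of facts are conditionally independent, and all other facts are false. Hence

$$\mathbb Q^*(\mathcal G)\ge n^{-O(1)}e^{-\kappa n/2}\beta_n(\mathcal D_n).$$

Under $\mathbb P$, the digraph $T(\cdot,\cdot,z)$ on the $Mn$ individuals after $z$ is permutation-invariant. If `Yes` is true, it has no 3-chain. So Lemma A.3 gives $\mathbb P(\texttt{Yes}\wedge\mathcal G)\le e^{-\kappa n}\beta_n(\mathcal D_n)$.

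It follows that, for all large $n$, some $G\in\mathcal G$ has $\mathbb P(\texttt{Yes}\wedge G)\le e^{-\kappa n/3}\,\mathbb Q^*(G)$. For this $G$ we have $\mathbb P(\texttt{Yes}\mid G)\le e^{-\kappa n/3}/\varepsilon$. Lemma A.1 gives the conclusion. □
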